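\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hone}{\mathcal{H}_1}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\half}{\tfrac12}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Optimality of the Half-Order Turing--Good Exponent\\ from an Excess-Variance Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Turing--Good identities equate a moment of a Bayes factor under one model with a shifted moment under the other. Okada (2026) proved that the exponent one half uniquely minimizes the larger of the two associated variances, and that every other exponent has infinite variance for some pair of models. We give a simpler proof of the full theorem. The excess over the half-order variance is exactly a second variance plus the mean of a product of two factors with the same sign. The lower bound and its equality case can both be read from this identity. The proof needs no differentiation, log-convexity, or inequality of H\"older or Jensen beyond the positivity of a variance.
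\end{abstract}

\section{Introduction}

The Bayes factor $B=p_1/p_2$ compares two hypotheses $\Hone$ and $\Htwo$ through their marginal likelihoods $p_1$ and $p_2$. Its moments under the two hypotheses are linked by the Turing--Good identity \citep{Good1985},
\[
\E_{\Htwo}[B^t]=\E_{\Hone}[B^{t-1}].
\]
\citet{Sekulovski2024} proposed simulating instances of this identity to detect errors in Bayes factor computations. The precision of such a check depends on the variances of the two sides. \citet[Theorem~2.7]{Okada2026} showed that the larger variance is uniquely minimized at $t=\half$, and that no other exponent keeps it finite for all mutually absolutely continuous pairs.

Okada's proof passes through a bound on a ratio of moments. With $I(t)=\E_{\Htwo}[B^t]$, H\"older's inequality shows that $\log I$ is convex, and one-sided derivatives then show that $I(2t)/I(t)^2$ is nondecreasing for $t\ge\half$. The strict form of Jensen's inequality turns the resulting ratio bound into a variance bound. The same ratio bound occurs, in a different normalization, in the work of \citet[proof of Theorem~2.1]{Aldaz2013} on variances of powers, where it comes from two H\"older interpolations. That route avoids derivatives but still needs the Jensen step. This leads to the question: \emph{can the variances be compared directly, by writing their difference in a visibly positive form?}

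They can, and our proof has two parts:
\begin{enumerate}
\item \textbf{An excess-variance identity (Section~\ref{sec:identity}).} We expand two nonnegative quantities and add them. One moment cancels, leaving the difference of variances. We know of no earlier appearance of this identity.
\item \textbf{The minimax theorem (Section~\ref{sec:minimax}).} The identity gives minimaxity and uniqueness together. A discrete version of one of Okada's examples gives divergence at all other exponents.
\end{enumerate}

Section~\ref{sec:main} contains the complete proof and relies on none of the cited results. Section~\ref{sec:discussion} discusses its relation to classical arguments.

\section{Moment Identities, Excess Variance, and Half-Order Optimality}\label{sec:main}

\subsection{Setup and label symmetry}

Let $p_1,p_2$ be probability densities on a $\sigma$-finite measure space $(\mathcal X,\mathcal A,\mu)$ whose laws $P_1,P_2$ are mutually absolutely continuous. The class of such pairs is denoted by $\mathcal P_{\mathrm{ac}}$, and a subscript $\mathcal H_j$ refers to the law $P_j$. All integrals are over $\{p_1p_2>0\}$. This set has probability one under both laws, and $B:=p_1/p_2$ is positive and finite on it.

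For real $s$, put $I(s):=\int p_1^s\,p_2^{1-s}\,d\mu$. The integrand equals both $B^sp_2$ and $B^{s-1}p_1$, so
\begin{equation}\label{eq:TG}
I(s)=\E_{\Htwo}[B^s]=\E_{\Hone}[B^{s-1}],\qquad I(1)=1.
\end{equation}
Let $D:=\{s:I(s)<\infty\}$, and let $\rho:=I(\half)$ be the Hellinger affinity, which is finite because $B^{1/2}\le 1+B$. For $t\in D$, the two variances and the worst-side risk are
\[
R_1(t):=\Var_{\Hone}(B^{t-1}),\qquad
R_2(t):=\Var_{\Htwo}(B^t),\qquad
R(t):=\max\{R_1(t),R_2(t)\},
\]
with values in $[0,\infty]$. By \eqref{eq:TG}, $R_2(t)=I(2t)-I(t)^2$.

\paragraph*{Remark (Label symmetry).}
Exchange $p_1$ with $p_2$, so that $B$ becomes $1/B$, and replace $t$ by $1-t$. By the definitions, this exchanges $R_1(t)$ with $R_2(t)$ and preserves $I(t)$, $R(t)$ and $\rho$.

\subsection{An identity for the excess variance}\label{sec:identity}

Let $C:=B(X)B(X')$, where $X,X'$ are independent draws from $P_2$. Independence gives $\E[C^s]=I(s)^2$ for every $s$.

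\begin{lemma}[Excess-variance identity]\label{lem:excess}
If $t>\half$ and $I(2t)<\infty$, then
\begin{equation}\label{eq:excess}
R_2(t)-(1-\rho^2)
=\Var_{\Hone}\bigl(B^{t-1/2}\bigr)
+\E\bigl[(C^t-C^{1/2})(C^{1/2}-1)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
For $0\le s\le 2t$ we have $B^s\le 1+B^{2t}$, so every moment below is finite. By \eqref{eq:TG} and $\E[C^s]=I(s)^2$,
\begin{align*}
\Var_{\Hone}\bigl(B^{t-1/2}\bigr)&=I(2t)-I(t+\half)^2,\\
\E\bigl[(C^t-C^{1/2})(C^{1/2}-1)\bigr]&=I(t+\half)^2-I(t)^2-1+\rho^2.
\end{align*}
Add the two lines.
\end{proof}

\subsection{The minimax theorem}\label{sec:minimax}

\begin{theorem}[Half-order optimality; \citealp{Okada2026}]\label{thm:minimax}
Every pair in $\mathcal P_{\mathrm{ac}}$ satisfies $R(\half)=1-\rho^2<\infty$. Moreover:
\begin{enumerate}
\item[(i)] \textnormal{(Unique minimizer for each pair.)} If $P_1\ne P_2$, then $R(t)>1-\rho^2$ for all $t\in D\setminus\{\half\}$.
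\item[(ii)] \textnormal{(Divergence at every other exponent.)} For each real $t\ne\half$, some mutually absolutely continuous pair has $I(t)<\infty$ and $R(t)=\infty$. Hence the supremum of $R(t)$ over the pairs with $I(t)<\infty$ is infinite.
\end{enumerate}
\end{theorem}

\begin{remark}[The sample space in part (ii)]\label{rem:space}
On a finite space every variance is finite, so the existence claim in (ii) involves a choice of space. Okada takes $(0,1)$ with Lebesgue measure. The construction below works there, and on any space containing disjoint sets $A_1,A_2,\dots$ with $0<\mu(A_n)<\infty$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We have $R_2(\half)=I(1)-I(\half)^2=1-\rho^2$. By label symmetry, $R_1(\half)$ has the same value, and it is enough to prove (i) and (ii) for $t>\half$.

\medskip\noindent\emph{Proof of (i).}
If $I(2t)=\infty$, then $R(t)=\infty$. Otherwise \eqref{eq:excess} applies. Its last term is nonnegative, because $C^t-C^{1/2}$ and $C^{1/2}-1$ both have the sign of $C-1$. The term $\Var_{\Hone}(B^{t-1/2})$ is positive, because an almost surely constant $B$ would make the two probability densities proportional, and hence equal. Therefore $R(t)\ge R_2(t)>1-\rho^2$.

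\medskip\noindent\emph{Proof of (ii).}
Take $p_1,p_2$ constant on each $A_n$ and zero elsewhere, with
\[
P_1(A_n)\propto 2^{(1-2t)n},\qquad P_2(A_n)\propto 2^{-2tn}.
\]
Both sequences are positive and summable, since $2t>1$, so this defines a pair in $\mathcal P_{\mathrm{ac}}$. For this pair $I(s)$ is a positive multiple of $\sum_{n\ge1}2^{(s-2t)n}$, which is finite exactly when $s<2t$. Thus $I(t)<\infty$ and $R(t)\ge I(2t)-I(t)^2=\infty$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Identity \eqref{eq:excess} gives the exact cost of raising the exponent above one half. It treats $\half<t\le1$ and $t>1$ alike, and it needs no limiting argument when $2t$ is an endpoint of $D$.

\paragraph*{Connections to classical arguments.}
The individual devices are standard. Taking an independent copy and averaging a product of factors with the same sign is the usual proof of Chebyshev's inequality for similarly ordered functions \citep[Section~2.17]{HLP1952}. The relation $\E[C^s]=I(s)^2$ and the label symmetry are the additivity and skew symmetry of R\'enyi divergence \citep{vanErven2014}. The step specific to our proof is to apply the sign argument to the product $C$. This produces the squared means $I(t)^2$ and $\rho^2$ just as they occur in the two variances, so no ratio of moments is needed.

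\paragraph*{Recovering the ratio bound.}
The ratio bound of \citet{Aldaz2013} and \citet{Okada2026} is not part of Theorem~\ref{thm:minimax}, but Okada uses it again to compare checks at equal cost. It also has a short proof by Chebyshev's argument. Under the hypotheses of Lemma~\ref{lem:excess}, put $U=B(X)$ and $V=B(X')$. Then
\[
\rho\,I(t+\half)-I(t)
=\half\,\E\bigl[(UV)^{1/2}(U^{t-1/2}-V^{t-1/2})(U^{1/2}-V^{1/2})\bigr]\ge0.
\]
Together with $I(2t)-I(t+\half)^2=\Var_{\Hone}(B^{t-1/2})\ge0$, this gives the bound $I(t)^2\le\rho^2I(2t)$.

\paragraph*{Finite sample spaces.}
The supremum in Theorem~\ref{thm:minimax}(ii) remains infinite on spaces too small for it to be attained. Any space carrying two distinct densities contains two disjoint sets of finite positive measure. Take densities constant on these sets, with masses $(\half,\half)$ under $P_1$ and $(\varepsilon,1-\varepsilon)$ under $P_2$. For $t>\half$,
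\[
R_2(t)=\varepsilon(1-\varepsilon)\bigl\{(2\varepsilon)^{-t}-(2-2\varepsilon)^{-t}\bigr\}^2
\sim 4^{-t}\varepsilon^{1-2t}\to\infty
\qquad(\varepsilon\downarrow0),
\]
and label symmetry covers $t<\half$. Thus, on every space with two distinct models, one half is the only exponent whose risk is uniformly bounded.

\end{document}
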